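# Linear Minimax Regret Estimation with Arbitrary Weighting and Model Uncertainties

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study linear estimation of a deterministic complex vector under the minimax regret criterion. Eldar, Ben-Tal and Nemirovski characterized the optimal estimator when the model is known and the vector lies in a centered ellipsoid whose axes are eigenvectors of the information matrix. We treat an arbitrary centered ellipsoid and allow a norm-bounded perturbation of the model matrix. The worst-case regret is then described exactly by a one-parameter family of linear matrix inequalities. Keeping $N$ members of the family gives an estimator within a factor $1+4/N$ of the optimum, whatever the dimension and conditioning. For rational data and any fixed number of centered ellipsoids, the optimal estimator is computable to $\ell$ bits in time polynomial in $\ell$ and the input length, even if the noise covariance is only known to lie in a matrix interval. For $K$ centered ellipsoids and Gaussian noise of known covariance, semidefinite programming yields a linear estimator whose regret is within $O(\log 2K)$ of the best achievable by any estimator, linear or not. This order is sharp.

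*Index Terms*—Linear estimation, minimax regret, model uncertainty, semidefinite programming.

## I. INTRODUCTION

Suppose that a deterministic vector $x$ is to be recovered from $y=Hx+w$, where the noise $w$ has covariance $C$. The mean-squared error (MSE) of a biased estimator varies with $x$, so a design criterion must combine its values over the admissible parameters.

One choice is the worst-case MSE [2]. For linear estimators this criterion has been treated for general ellipsoids and uncertain $H$ [3], [4], and for uncertain $C$ [5]. Juditsky and Nemirovski [6], [7] showed that, with Gaussian noise and an intersection of ellipsoids, the resulting estimators are optimal among all estimators up to logarithmic factors.

A less pessimistic choice is the worst-case *regret*, the excess of the MSE over that of a linear oracle that knows $x$. It was proposed for this model by Eldar, Ben-Tal and Nemirovski [1]. Their main theorem assumes that $x^*Tx\le L^2$, where $T$ and $H^*C^{-1}H$ share an eigenvector matrix. It shows that the optimal estimator is a diagonal shrinkage of least squares in that basis. The shrinkage factors solve a program that still contains an inner maximization, which is resolved for two choices of $T$. Three extensions are left open in [1]: general $T$, uncertain $H$, and uncertain $C$.

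We know of no solution to any of the three. Related regret designs concern a random $x$ [8], or handle an uncertain channel through a Taylor approximation of the oracle MSE [9]. For one ellipsoid and known $H$, evaluating the regret of a *given* estimator amounts to maximizing a sum of two generalized Rayleigh quotients. That problem has been approached by a scalar search over semidefinite programs (SDPs) [10], [11], which is the closest precedent for our use of a one-parameter family.

Here we address all three extensions. The main step is to parametrize the oracle by its noise gain. For a fixed gain, the worst case can be dualized exactly. Moreover, the squared gain never exceeds four times the minimax regret. Discretizing it therefore causes a small *relative* error, although the regret may be a small difference of two large terms.

Section II sets up the problem. Section III gives the exact solution, and Section IV turns it into finite programs. Section V treats an uncertain noise covariance. Section VI allows many constraints and compares with nonlinear estimators. Two examples appear in Section VII.

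## II. PROBLEM FORMULATION AND MAIN RESULTS

As in [1], vectors and matrices are complex. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the semidefinite order, and $\|G\|_C^2=\operatorname{Tr}(GCG^*)$. The model is

$$y=(H+\delta H)x+w,\qquad \|\delta H\|\le\varepsilon,\qquad x^*T_kx\le1\quad(1\le k\le K).\tag{1}$$

Here $H\ne0$ is $n\times m$ and of any rank, $T_k\succeq0$, $\sum_kT_k\succ0$, and $w$ has mean zero and covariance $C\succ0$. The oracle knows both $x$ and $\delta H$. The setting of [1] has $K=1$, $T_1=T/L^2$ and $\varepsilon=0$.

The perturbation enters only through $r=\delta H\,x$, which ranges over the ball $\|r\|\le\varepsilon\|x\|$. For $\varepsilon>0$ put

$$z=\begin{bmatrix}x\\ r\end{bmatrix},\quad A=[H\;\;I],\quad B=[I\;\;0],\quad S_0=\operatorname{diag}(-\varepsilon^2I,\,I).$$

For $\varepsilon=0$ put $z=x$, $A=H$, $B=I$, and omit every term with index $k=0$. Then $y=Az+w$ and $x=Bz$. Let $b_0=0$, and for $k\ge1$ let $b_k=1$ and $S_k=B^*T_kB$. The admissible set and its relaxation are

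$$\mathcal Z=\{z: z^*S_kz\le b_k\ \forall k\},\qquad \mathcal X=\{X\succeq0:\operatorname{Tr}(S_kX)\le b_k\ \forall k\}.$$

Both are compact, since $\gamma S_0+\sum_{k\ge1}S_k\succ0$ for small $\gamma>0$. Some diagonal $X_0\succ0$ satisfies all the constraints of $\mathcal X$ strictly. The set $\mathcal Z$ is closed under multiplication by scalars in $[-1,1]$.

Let $W=B^*B$, $Q=A^*C^{-1}A$ and $J_G=(B-GA)^*(B-GA)$. For $X\succeq0$ define

$$a=\operatorname{Tr}(WX),\quad t=\operatorname{Tr}(QX),\quad o=\frac a{1+t},\quad g=\frac{\sqrt{at}}{1+t},\quad M(X,G)=\|G\|_C^2+\operatorname{Tr}(J_GX).$$

An argument $z$ stands for $X=zz^*$. Thus $a(z)=\|x\|^2$, $t(z)$ is the signal-to-noise ratio (SNR), and $M(z,G)$ is the MSE of $\hat x=Gy$.

The oracle is $G_z=Bzz^*A^*C^{-1}/(1+t(z))$ and its MSE is $o(z)$ [1, (8), (9)]. Its noise gain is $\|G_z\|_C=g(z)$. Completing the square gives

$$M(z,G)-o(z)=\operatorname{Tr}\big((G-G_z)(C+Azz^*A^*)(G-G_z)^*\big)\ge\|G-G_z\|_C^2.\tag{2}$$

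Our problem is

$$R_{\rm lin}=\min_GR(G),\qquad R(G)=\max_{z\in\mathcal Z}\{M(z,G)-o(z)\}.$$

Since $R(G)-\|G\|_C^2$ is convex, there is a unique minimizer $G_\star$, and

$$R(G)\ge R_{\rm lin}+\|G-G_\star\|_C^2.\tag{3}$$

Theorems 1 and 2 give the exact and the finite programs under the condition

$$K=1\text{ and }\varepsilon\ge0,\qquad\text{or}\qquad K=2\text{ and }\varepsilon=0.\tag{4}$$

Theorem 3 gives polynomial-time computability for every fixed $K$. Theorem 4 gives near-optimality among all estimators for every $K$, under Gaussian noise. None of the four theorems assumes a relation between the eigenvectors of $T_k$ and those of $H^*C^{-1}H$.

## III. MINIMAX REGRET ESTIMATOR WITH ARBITRARY WEIGHTING

Set $\Theta=\max_{X\in\mathcal X}g(X)$ and $s=\max_{X\in\mathcal X}t(X)$.

**Theorem 1.** *Assume (4). Then $R(G)\le\tau$ if and only if, for every $\theta\in[0,\Theta]$, there are $\lambda_k\ge0$, $\beta\ge0$ and real $\mu$ such that*

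$$\|G\|_C^2+\sum_{k=1}^K\lambda_k\le\tau+\theta^2,\tag{5}$$

$$\begin{bmatrix}\sum_{k=0}^K\lambda_kS_k+\beta W-\mu Q&(B-GA)^*\\ B-GA&I\end{bmatrix}\succeq0,\tag{6}$$

$$\begin{bmatrix}1-\beta&\theta\\ \theta&\mu+\theta^2\end{bmatrix}\succeq0.\tag{7}$$

*Hence $G_\star$ is obtained by minimizing $\tau$ under these convex constraints. Moreover, for some $X\in\mathcal X$,*

$$G_\star=BXA^*(AXA^*+C)^{-1}.\tag{8}$$

*Proof.* We replace $\mathcal Z$ by $\mathcal X$, express $o$ as a minimum of convex functions, and dualize. The form (8) is derived last.

The first step is the standard rank reduction for SDPs [12], [13].

**Lemma 1.** *Assume (4). For $X\in\mathcal X$ and Hermitian $P$, there is $z\in\mathcal Z$ with $t(z)=t(X)$ and $z^*Pz\ge\operatorname{Tr}(PX)$.*

*Proof.* Consider the matrices $Y\succeq0$ with $t(Y)=t(X)$ and $\operatorname{Tr}(S_kY)=\operatorname{Tr}(S_kX)$ for all $k$. They form a compact convex subset of $\mathcal X$ defined by at most three equations. Choose an extreme point $Y=UU^*$ maximizing $\operatorname{Tr}(PY)$, where $U$ has full column rank $\nu$.

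If $\nu\ge2$, the Hermitian $\nu\times\nu$ matrices have real dimension at least four. There is then a Hermitian $\Omega\ne0$ such that $U(I\pm\gamma\Omega)U^*$ satisfies the same equations. For small $\gamma$ this contradicts extremality. Hence $Y=zz^*$. □

Taking $P=J_G-W/(1+t(X))$ gives

$$R(G)=\max_{X\in\mathcal X}\{M(X,G)-o(X)\}.\tag{9}$$

In general $o$ is not convex, so (9) cannot be dualized directly. For $\theta\ge0$ define

$$\psi_\theta(X)=\big(\max\{\sqrt a-\theta\sqrt t,\,0\}\big)^2,$$

and let $\mathcal K_\theta$ be the set of pairs $(\beta,\mu)$ satisfying $\beta\ge0$ and (7).

**Lemma 2.** *For $X\succeq0$ and $\theta\ge0$:*

1. $0\le\theta^2+\psi_\theta-o\le(1+t)(\theta-g)^2$.
2. *If $\theta\ge g$, then* $\theta^2+\psi_\theta-o\le\theta^2-g^2$.
3. $\psi_\theta=\sup\{\beta a-\mu t:(\beta,\mu)\in\mathcal K_\theta\}$, *and on $\mathcal K_\theta$ we have $\beta\le1$ and $\mu\ge0$.*

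*Proof.* Expanding both sides verifies

$$\theta^2+(\sqrt a-\theta\sqrt t)^2=o+(1+t)(\theta-g)^2.$$

This gives the upper bound in part 1, and the lower bound when $\theta\sqrt t\le\sqrt a$. In the remaining case $\theta^2>a/t\ge o$.

Part 1 implies $g^2+\psi_g=o$. Part 2 follows because $\psi_\theta$ is nonincreasing in $\theta$.

For $\theta=0$, the set $\mathcal K_\theta$ is $[0,1]\times[0,\infty)$ and the supremum is $a$. For $\theta>0$, membership means that $u=1-\beta\in(0,1]$ and $\mu\ge\theta^2/u-\theta^2$. The supremum is therefore

$$a+\theta^2t-\inf_{0<u\le1}(ua+\theta^2t/u).$$

The infimum equals $2\theta\sqrt{at}$ if $\theta^2t\le a$, and $a+\theta^2t$ otherwise. □

By part 1, $o=\min_{0\le\theta\le\Theta}(\theta^2+\psi_\theta)$ on $\mathcal X$. Hence (9) becomes

$$R(G)=\max_{0\le\theta\le\Theta}R_\theta(G),\qquad R_\theta(G)=\max_{X\in\mathcal X}\{M(X,G)-\theta^2-\psi_\theta(X)\}.\tag{10}$$

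Since $X_0$ is strictly feasible, SDP duality gives, for every $K$ and every Hermitian $P$,

$$\max_{X\in\mathcal X}\operatorname{Tr}(PX)=\min\Big\{\sum_{k=1}^K\lambda_k:\ \lambda\ge0,\ P\preceq\sum_{k=0}^K\lambda_kS_k\Big\}.\tag{11}$$

Insert part 3 of Lemma 2 into (10). The objective is affine in $X$ and in $(\beta,\mu)$, and $\mathcal X$ is compact, so the minimax theorem applies. Together with (11), it shows that $R_\theta(G)+\theta^2-\|G\|_C^2$ is the infimum of $\sum_{k\ge1}\lambda_k$ over $\lambda\ge0$ and $(\beta,\mu)\in\mathcal K_\theta$ satisfying

$$J_G\preceq\sum_{k=0}^K\lambda_kS_k+\beta W-\mu Q.\tag{12}$$

Taking the trace of (12) against $X_0$ yields

$$\lambda_0|\operatorname{Tr}(S_0X_0)|+\mu\,t(X_0)\le\sum_{k\ge1}\lambda_k+a(X_0).$$

As $t(X_0)>0$, the sublevel sets are compact and the infimum is attained. By a Schur complement, (12) is (6). Thus $R_\theta(G)\le\tau$ exactly when (5)–(7) are solvable, and the first claim follows from (10).

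Finally, the gradient of $M(z,\cdot)$ is $2[GC+(GA-B)zz^*A^*]$. By Danskin's theorem, a convex combination of these gradients over worst-case points $z$ vanishes at $G_\star$. Let $X$ be the same combination of the matrices $zz^*$. Then $G_\star(C+AXA^*)=BXA^*$, which is (8). □

Thus $G_\star$ is a Wiener filter. When $\varepsilon=0$ and $X$ is diagonal in an eigenbasis of $Q\succ0$, (8) reduces to the form in [1, Theorem 1].

## IV. FINITE PROGRAMS FOR THE MINIMAX REGRET ESTIMATOR

### A. Arbitrary Weighting

The number $\Theta$ is the value of one SDP. Substituting $u=1/(1+t(X))$ and $Y=uX$ gives

$$\Theta=\max\big\{\sqrt{a(Y)t(Y)}:\ Y\succeq0,\ u+t(Y)=1,\ \operatorname{Tr}(S_kY)\le b_ku\ \forall k\big\}.$$

The substitution is reversible. Indeed, the constraints imply $u\ge0$, and $u=0$ would force $Y=0$, contradicting $u+t(Y)=1$.

Assume (4). By Lemma 1 with $P=W$, we have $\Theta=g(z)$ for some $z\in\mathcal Z$. Applying (2) at this $z$ and at $0$ gives

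$$\Theta=\|G_z\|_C\le\|G_z-G_\star\|_C+\|G_\star\|_C\le2\sqrt{R_{\rm lin}}.\tag{13}$$

Now let $\theta_j=\Theta\sqrt{j/N}$ for $1\le j\le N$. For $X\in\mathcal X$, the smallest $\theta_j\ge g(X)$ satisfies $\theta_j^2-g(X)^2\le\Theta^2/N$. Lemma 2 and (9) therefore give, for every $G$,

$$\max_jR_{\theta_j}(G)\le R(G)\le\max_jR_{\theta_j}(G)+\Theta^2/N.\tag{14}$$

If instead $\theta_j=(j-\frac12)\Theta/N$, part 1 of Lemma 2 gives (14) with error $(1+s)\Theta^2/(4N^2)$. In either case $\max_jR_{\theta_j}$ is convex and coercive, so it has a minimizer. Combining these bounds with (3) and (13) proves the following.

**Theorem 2.** *Assume (4). Let $(G_N,\tau_N)$ solve the SDP that minimizes $\tau$ subject to (5)–(7) at $\theta_j=\Theta\sqrt{j/N}$, $1\le j\le N$, with separate multipliers $\lambda\ge0$, $\beta\ge0$, $\mu$ for each $j$. Then*

$$\tau_N\le R_{\rm lin}\le R(G_N)\le\tau_N+\frac{\Theta^2}N\le\Big(1+\frac4N\Big)R_{\rm lin},$$

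*and $\|G_N-G_\star\|_C^2\le4R_{\rm lin}/N$. With the nodes $\theta_j=(j-\frac12)\Theta/N$, we have instead*

$$R(G_N)\le\Big(1+\frac{1+s}{N^2}\Big)R_{\rm lin}.$$

### B. Commuting Weighting

Under the hypothesis of [1], discretization can be avoided. Let $K=1$, $\varepsilon=0$, $Q=V\operatorname{diag}(\sigma_i)V^*\succ0$ and $T_1=V\operatorname{diag}(1/\alpha_i)V^*$, with $V$ unitary. Put $\gamma_i=1+\sigma_i\alpha_i$.

By [1, Theorem 1], $G_\star=V\operatorname{diag}(d_i)V^*Q^{-1}H^*C^{-1}$, where $d$ and an auxiliary real vector $p$ minimize $\tau$ subject to

$$\sum_j\frac{d_j^2}{\sigma_j}\le\tau,\qquad \alpha_i(1-d_i)^2+\sum_j\frac{d_j^2}{\sigma_j}-\tau\le p_i\quad\forall i,\tag{15}$$

and to $p^Tu\le\alpha^Tu/\gamma^Tu$ for all $u$ in the unit simplex.

On each slice $\gamma^Tu=\text{const}$ of the simplex, the last inequality is linear in $u$, and the vertices have at most two nonzero entries. It therefore suffices to test such $u$. After homogenization the inequality reads $u^T\Omega u\ge0$, where $\Omega_{ij}=\alpha_i+\alpha_j-p_i\gamma_j-p_j\gamma_i$. This holds for all $u\ge0$ with at most two nonzero entries exactly when

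$$\Omega_{ii}\ge0\quad\forall i,\qquad \Omega_{ij}+\sqrt{\Omega_{ii}\Omega_{jj}}\ge0\quad\forall i<j.\tag{16}$$

**Proposition 1.** *For every weighting allowed in [1, Theorem 1], the optimal $d_i$ solve the finite second-order cone program that minimizes $\tau$ subject to (15) and (16).*

## V. MINIMAX REGRET ESTIMATOR WITH UNCERTAIN NOISE COVARIANCE

In this section we only know that $0\prec C_-\preceq C\preceq C_+$, while the oracle knows $C$. Let $\tilde R(G)$ be the maximum regret over $z\in\mathcal Z$ and all such $C$. Put $\Delta=C_+-C_-$, which may be zero. We do not assume (4).

**Lemma 3.** *For fixed $z$ and $G$, the regret is maximized at a covariance $C=C_+-\Delta vv^*\Delta$ with $v^*\Delta v\le1$. Every matrix of this form is admissible.*

*Proof.* The admissible covariances are $C_+-\Delta^{1/2}P\Delta^{1/2}$ with $0\preceq P\preceq I$. This gives the second claim.

Let $\Gamma$ be the oracle at a maximizing covariance. As $P$ varies, the MSE of $G$ minus that of the fixed matrix $\Gamma$ is a constant minus $\operatorname{Tr}(\Omega P)$, where

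$$\Omega=\Delta^{1/2}(G^*G-\Gamma^*\Gamma)\Delta^{1/2}.$$

This difference never exceeds the regret, and equals it at the maximizing covariance. Hence any minimizer of $\operatorname{Tr}(\Omega P)$ also maximizes the regret.

Since $\Gamma$ has rank at most one, $\Omega$ has at most one negative eigenvalue. So $P=uu^*$ is a minimizer, where $u$ is a corresponding unit eigenvector, or zero if there is none. As $u$ lies in the range of $\Delta^{1/2}$, we may write $u=\Delta^{1/2}v$. □

For such a covariance, set

$$t_+=z^*A^*C_+^{-1}Az,\qquad q=v^*\Delta C_+^{-1}Az,\qquad p=1-v^*\Delta C_+^{-1}\Delta v.$$

Then $p=\det C/\det C_+>0$, and the matrix inversion lemma gives the SNR as $t_++|q|^2/p$. Hence $\tilde R(G)\ge\tau$ if and only if some $(z,v)$ satisfies $z\in\mathcal Z$, $v^*\Delta v\le1$ and

$$\big(\|G\|_{C_+}^2-\tau+z^*J_Gz-\|G\Delta v\|^2\big)\big(p(1+t_+)+|q|^2\big)\ge p\,a(z).\tag{17}$$

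These are at most $K+3$ polynomial inequalities, of degree at most three, in at most $K+8$ real quadratic functions of $(z,v)$. We now use two published results.

* **Grigoriev and Pasechnik [14, Theorem 1.2, Corollary 1.6].** Let $f$ be an integer polynomial of fixed degree in a fixed number of variables, and let $q_1,q_2,\dots$ be integer polynomials of degree at most two in any number of variables. Whether $f(q_1,q_2,\dots)$ has a real zero is decidable in polynomial time.
* **Grötschel, Lovász and Schrijver [15, Theorem 4.3.13].** A convex function on $\mathbb R^d$, given by an oracle that evaluates it at rational points to any requested accuracy, can be minimized over a given ball to accuracy $2^{-\ell}$ in oracle time polynomial in $d$, $\ell$ and the encoding length of the ball.

Suppose that the data, $G$ and $\tau$ have rational real and imaginary parts. Turn each inequality into an equation by a squared slack variable, sum the squares of the equations, and clear denominators. The result has degree at most six in at most $2K+11$ quadratic functions. For fixed $K$, we can therefore decide whether $\tilde R(G)\ge\tau$ in polynomial time.

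Let $D=K\operatorname{Tr}((\sum_kT_k)^{-1})$, so that $\|x\|^2\le D$ for admissible $x$. Then

$$0\le\tilde R(G)\le\|G\|_{C_+}^2+(1+\varepsilon^2)D\operatorname{Tr}J_G,$$

and bisection provides a polynomial-time evaluation oracle.

The function $\tilde R(G)-\|G\|_{C_-}^2$ is convex. Hence $\tilde R$ has a unique minimizer $\tilde G$, and the analogue of (3) holds in the norm $\|\cdot\|_{C_-}$. Taking $z=0$ shows that $\|\tilde G\|_{C_-}^2\le\tilde R(\tilde G)\le\tilde R(0)\le D$. Thus $\tilde G$ lies well inside the Frobenius ball of radius $2+D\operatorname{Tr}(C_-^{-1})$. Minimizing over this ball, and using (3) to convert accuracy in value into accuracy in $G$, proves the following.

**Theorem 3.** *Fix $K$. Given rational $H,T_k,\varepsilon,C_-,C_+$ and a positive integer $\ell$, one can compute a rational $G$ with*

$$\tilde R(G)\le\tilde R(\tilde G)+2^{-\ell},\qquad\|G-\tilde G\|\le2^{-\ell},$$

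*using a number of bit operations polynomial in $\ell$ and the input length.*

The degree of this polynomial grows with $K$, and the theorem is a complexity statement rather than a practical method.

## VI. MANY CONSTRAINTS AND NONLINEAR ESTIMATORS

Let $K$ and $\varepsilon$ be arbitrary, and let $w$ be circular Gaussian with known covariance $C$. Keeping the linear oracle as the benchmark, define

$$R_{\rm all}=\inf_{\hat x}\sup_{z\in\mathcal Z}\{E\|\hat x(y)-x\|^2-o(z)\},$$

where the infimum is over all measurable estimators. Clearly $0\le R_{\rm all}\le R_{\rm lin}$. The bounds of [6], [7] do not control $R_{\rm all}$, because a multiplicative bound on the MSE need not survive subtraction of $o(z)$.

### A. The Estimator

Let $F(X)=\min_GM(X,G)$. This function is concave, and $0\le F\le a$. For $\rho\ge1$ put

$$\beta_\rho=\frac1{1+s/\rho},\qquad \Phi_\rho=(1-\beta_\rho)\max_{X\in\mathcal X/\rho}F(X).$$

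Let $\hat G$ solve the SDP

$$\min_{G,\ \lambda\ge0}\Big\{\|G\|_C^2+\frac1\rho\sum_{k=1}^K\lambda_k:\ \text{(6) holds with }\beta=\beta_\rho,\ \mu=0\Big\}.\tag{18}$$

By (11) and the minimax theorem, its value is

$$\min_G\max_{X\in\mathcal X/\rho}\{M(X,G)-\beta_\rho a(X)\}=\max_{X\in\mathcal X/\rho}\{F(X)-\beta_\rho a(X)\}\le\Phi_\rho.$$

For $z\in\mathcal Z$, it follows that $M(z,\hat G)\le\rho M(zz^*/\rho,\hat G)\le\rho\Phi_\rho+\beta_\rho a(z)$. Since $t(z)\le s$, we also have at $z$

$$\beta_\rho a-o\le\frac a{1+t/\rho}-\frac a{1+t}=\frac{(\rho-1)at}{(\rho+t)(1+t)}\le(\rho-1)g^2.$$

Consequently,

$$R(\hat G)\le\rho\Phi_\rho+(\rho-1)\max_{z\in\mathcal Z}g(z)^2.\tag{19}$$

### B. Lower Bounds for Arbitrary Estimators

Fix any estimator $\hat x$ with finite worst-case regret $\bar R$. We bound both terms of (19) by multiples of $\bar R$. The first lemma uses a change of measure in the manner of Brown and Low [16].

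**Lemma 4.** *For every $z\in\mathcal Z$, $g(z)^2\le100\bar R$.*

*Proof.* Let $L_\pm$ be the likelihood ratios of $\pm z$ against $0$. Then $E_0L_\pm^2=e^{2t}$ and $E_0L_+L_-=e^{-2t}$. Since $E_0\|\hat x\|^2\le\bar R$, the Cauchy–Schwarz inequality gives

$$\|E_z\hat x-E_{-z}\hat x\|\le2\sqrt{\bar R\sinh2t}.$$

The bias at $\pm z$ has norm at most $\sqrt{\bar R+o}$. By the triangle inequality,

$$\sqrt a\le\sqrt{\bar R+a/(1+t)}+\sqrt{\bar R\sinh2t}.$$

Suppose that $t\le\frac12$ and $\bar R<at/25$. Then $\sinh2t\le2.36t$, so

$$1-0.62t\le(1-0.31t)^2<0.04t+\frac1{1+t}.$$

This forces $1/(1+t)<0.66$, which is false. Hence $g^2\le at\le25\bar R$ for $t\le\frac12$.

For $t>\frac12$, apply this bound on $at$ to $z/\sqrt{2t}\in\mathcal Z$. It gives $a/t\le100\bar R$, and $g^2\le a/t$. □

The second lemma uses a Gaussian prior, as in [2], [6], [7]. The indefinite constraint is handled by a fourth-moment argument of the kind used in [17].

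**Lemma 5.** *Let $\rho=2\ln(144K)$. There is an absolute constant $c_1$ such that*

$$F(X)\frac{t(X)}{1+t(X)}\le c_1\bar R\qquad\text{for all }X\in\mathcal X/\rho.$$

*Proof.* We may assume that $F(X)$ and $t(X)$ are positive. Draw $z$ from the centered circular Gaussian law with covariance $X$, independently of $w$. Each $z^*S_kz$ is distributed as $\sum_i\omega_i\xi_i$, where the $\xi_i$ are independent unit exponentials and $\sum_i\omega_i=\operatorname{Tr}(S_kX)$.

For $k\ge1$, the $\omega_i$ are nonnegative with sum at most $1/\rho$. Thus

$$E\exp(\rho z^*S_kz/2)=\prod_i(1-\rho\omega_i/2)^{-1}\le2,$$

and $\Pr(z^*S_kz>1)\le2e^{-\rho/2}=1/(72K)$.

For $k=0$, let $Y=\sum_i\omega_i(\xi_i-1)$ and $\sigma^2=EY^2$. Then $EY^4=3\sigma^4+6\sum_i\omega_i^4\le9\sigma^4$, so Hölder's inequality gives $E|Y|\ge\sigma/3$. Hence

$$\sigma/6\le E\max\{-Y,0\}\le\sigma\sqrt{\Pr(Y\le0)}.$$

It follows that $\Pr(Y\le0)\ge1/36$, which also holds if $\sigma=0$. Since $z^*S_0z\le Y$, we conclude that $\Pr(z\in\mathcal Z)\ge1/72$.

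Next, let $h$ be circular Gaussian with any mean and covariance $\Sigma\ne0$. For $u>0$,

$$Ee^{-u\|h\|^2}\le\det(I+u\Sigma)^{-1}\le(u\operatorname{Tr}\Sigma)^{-1}.$$

Choosing $u=1/(\eta\operatorname{Tr}\Sigma)$ gives $\Pr(\|h\|^2<\eta\operatorname{Tr}\Sigma)\le e\eta$.

Apply this with $\eta=1/800$ to $C^{-1/2}Az$, whose covariance has trace $t(X)$. Apply it also, conditionally on $y$, to $x-\hat x(y)$, whose conditional covariance has trace $F(X)$. Let $\mathcal E$ be the event that $z\in\mathcal Z$ and $t(z)\ge\eta t(X)$. Then

$$\Pr\big(\mathcal E\text{ and }\|\hat x-x\|^2\ge\eta F(X)\big)\ge\tfrac1{72}-2e\eta\ge\tfrac1{144}.$$

The event $\mathcal E$ depends only on $z$. On it, the MSE given $z$ is at most $\bar R+o(z)$, and $o(z)=g(z)^2(1+1/t(z))$. Lemma 4 now gives

$$\frac{\eta F(X)}{144}\le\bar R+100\bar R\Big(1+\frac1{\eta t(X)}\Big)\le\frac{100\bar R}\eta\cdot\frac{1+t(X)}{t(X)}.$$

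We may take $c_1=14400/\eta^2$. □

Apply Lemma 5 to the average of a maximizer of $F$ and a maximizer of $t$ over $\mathcal X/\rho$. At this point, each of the nonnegative concave functions $F$ and $t/(1+t)$ is at least half its maximum. Hence $\Phi_\rho\le4c_1\bar R$. Substituting this and Lemma 4 into (19), and taking the infimum over $\hat x$, gives

$$R(\hat G)\le(4c_1+100)\rho\,R_{\rm all}.$$

The same bounds determine the order of the regret. Inequality (19) with $\rho=1$ gives $R_{\rm lin}\le\Phi_1$. For $\rho=2\ln(144K)$, concavity gives $\Phi_1\le\rho^2\Phi_\rho\le4c_1\rho^2R_{\rm all}$. Under (4), this $\rho$ is bounded. Lemma 1 and the minimax theorem then identify $\max_{\mathcal X}F$ with the linear minimax MSE, and $s$ with the largest admissible SNR. We have proved the following.

**Theorem 4.** *Let the noise in (1) be circular Gaussian with known covariance. There are absolute constants $c,c'>0$ with the following properties.*

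1. *For all $K\ge1$ and $\varepsilon\ge0$, the solution of (18) with $\rho=2\ln(144K)$ satisfies*
$$R(\hat G)\le c\ln(2K)\,R_{\rm all}.$$
2. *Under (4), with $M_\star=\min_G\max_{z\in\mathcal Z}M(z,G)$,*
$$c'M_\star\frac s{1+s}\le R_{\rm all}\le R_{\rm lin}\le M_\star\frac s{1+s}.$$

The constants produced by the proof are crude, and we have not optimized them.

## VII. EXAMPLES

### A. Diagonal Shrinkage Can Lose an Unbounded Factor

Let $\varepsilon=0$, $H=I_2$ and $C=\operatorname{diag}(\delta,1)$ with $0<\delta<1$. Take the single constraint

$$|x_1|^2+|x_1-x_2|^2/\delta\le1.$$

The estimator $(y_1,y_1)$ has MSE at most $3\delta$, so $R_{\rm lin}\le3\delta$.

An estimator of the form in [1, Theorem 1] is $(d_1y_1,d_2y_2)$. At $x=(1,1)$ its MSE is at least $|d_2|^2+|1-d_2|^2\ge\frac12$, while the oracle MSE is at most $2\delta$. Its regret is therefore at least $(\frac12-2\delta)/(3\delta)$ times the optimum. This ratio is unbounded as $\delta\to0$, so the diagonal form does not extend to general weightings, even approximately.

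### B. The Logarithm in Theorem 4 Is Necessary

We transfer the classical gap between linear and nonlinear recovery on the $\ell_1$ ball to the regret. By Kashin's theorem [18], there is an absolute $\kappa$ such that, for every even $m$, some subspace $\mathcal V\subset\mathbb R^m$ of dimension $m/2$ satisfies $\|u\|\le\kappa m^{-1/2}\|u\|_1$ for all $u\in\mathcal V$.

Take $m>\kappa^2$, and let $H$ be real with orthonormal rows and kernel $\mathcal V$. Let $\varepsilon=0$ and $C=\sigma^2I$. Impose the $K=2^m$ constraints $|\zeta^Tx|^2\le1$, $\zeta\in\{\pm1\}^m$. The coordinate vectors $e_i$ are admissible. The real and imaginary parts of any admissible $x$ have $\ell_1$ norm at most one.

For any $G$, the matrix $I-GH$ fixes $\mathcal V$, so its squared Frobenius norm is at least $m/2$. The squared bias at some $e_i$ is then at least $\frac12$. No $e_i$ lies in $\mathcal V$, so $\max_io(e_i)\to0$ as $\sigma\to0$. Hence $R_{\rm lin}\ge\frac14$ for small $\sigma$.

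Now let $\hat x$ be the admissible vector of least norm among those minimizing $\|y-H\hat x\|$. Then $\|H(\hat x-x)\|\le2\|w\|$. Let $d$ be the real or imaginary part of $\hat x-x$. The vector $d-H^THd$ lies in $\mathcal V$ and has $\ell_1$ norm at most $2+\sqrt m\|Hd\|$. Therefore $\|d\|\le2\kappa/\sqrt m+(1+\kappa)\|Hd\|$, and

$$\|\hat x-x\|^2\le16\kappa^2/m+8(1+\kappa)^2\|w\|^2.$$

For small $\sigma$ this gives $R_{\rm all}\le17\kappa^2/m$, and so

$$R_{\rm lin}\ge\frac{\log_2K}{68\kappa^2}\,R_{\rm all}.$$

## VIII. CONCLUSION

The eigenvector assumption of [1] is not needed for tractability. For any centered ellipsoid, with or without a norm-bounded model perturbation, the minimax regret estimator solves an explicit convex program. An SDP with $N$ groups of constraints attains the optimum within a factor $1+4/N$. For a fixed number of ellipsoids and rational data, the problem remains solvable in polynomial time when the noise covariance ranges over a matrix interval. With $K$ ellipsoids and Gaussian noise of known covariance, the worst-case cost of restricting to linear estimators is of order $\log 2K$.

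The exact program of Theorem 1 has infinitely many constraints, and we obtained a finite exact conic program only for commuting weightings. A practical algorithm with the guarantee of Theorem 3 also remains to be found.
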